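# The Price of False Discovery Rate Control at Multiple Resolutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discoveries are often made at one resolution (voxels, variants) and reported at others (clusters, loci). Multilayer methods such as the p-filter control the false discovery rate (FDR) at each resolution, but do not bound the number of discoveries they give up. We determine how much must be given up.

First, the output of *any* FDR procedure can be randomly pruned so that the FDR is controlled for $M$ groupings chosen after seeing the data. The pruning keeps a fraction $1-\varepsilon$ of the discoveries on average and multiplies the level by $M/(2\varepsilon)$. In particular, voxelwise control can always be converted into clusterwise control at the same level, keeping at least half of the voxels on average.

Second, the factor $M/(2\varepsilon)$ is exactly optimal among all procedures. This holds for positively dependent $p$-values even if the groupings are prespecified, and for independent $p$-values if they are not.

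Third, for independent $p$-values and prespecified groupings, the optimal factor falls to order $\log(M+1)/\varepsilon$.

## 1. Introduction

The false discovery rate [4] is a ratio, so it depends on the unit in which discoveries are counted. A list of voxels with few errors can correspond to a list of brain regions that is mostly wrong. The p-filter of Barber and Ramdas [2], extended by Ramdas, Barber, Wainwright and Jordan [21], addresses this by returning one rejection set whose FDR is controlled in each of $M$ prespecified groupings, called layers.

Ramdas et al. caution that layers which fit the signal poorly can remove much of the power. They leave open whether this loss comes from the algorithm or from the requirement itself. We answer this question by finding the factor by which the level of the Benjamini–Hochberg (BH) procedure must be lowered before most of its discoveries can be certified in every layer. We call this factor the *price* of multilayer control. The optimal price does not depend on the number of hypotheses or on the sizes of the groups, whereas the price paid by the p-filter is unbounded even for one layer. Our main algorithm needs no $p$-values and no dependence assumptions, and it allows the layers to be built from the data.

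**Organization.** Section 2 gives an example and summarizes our contributions. Section 3 specifies the algorithm and states the main theorems. Section 4 presents three lemmas, from which the theorems are derived in Section 5. Sections 6 and 7 prove the lemmas and two further propositions. The closest earlier work is discussed where it becomes relevant, and other work in Section 8.

## 2. An example, and our contributions

Suppose that a voxelwise procedure rejects 1000 voxels. They form three clusters of sizes 400, 300 and 200, together with 100 isolated voxels. If the isolated voxels are the false ones, then the false discovery proportion (FDP) is $0.1$ among voxels and $100/103$ among clusters. Discarding small clusters helps here. However, the voxelwise guarantee does not say that the errors lie in the small clusters.

Consider instead a random cutoff. Write $r_g$ for the size of cluster $g$, draw one uniform variable $U$ on $[0,1]$, and keep cluster $g$ when

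$$\sum_h \min(r_g,r_h)>1000\,U .$$

The three large clusters survive with probabilities $1$, $0.9$ and $0.7$, and the isolated voxels with probability $0.103$. On average, 820 voxels are kept.

If the isolated voxels are false, the expected clusterwise FDP is $0.103\cdot 100/103=0.1$. If the cluster of size 200 is false instead, it is $0.103/103+0.597/3=0.2$. In both cases it equals the original voxelwise FDP.

### Our contributions

1. **A wrapper for any FDR procedure.** We extend this rule to any number of layers, with overlapping groups, penalty weights and arbitrary filters (Theorem 3.1). Earlier treatments of false clusters use random field theory [9, 19], Poisson approximations [22], or clusters formed from separate information [3]. We need only a valid elementary FDR guarantee.

2. **All levels of a hierarchy.** Every level of a data-driven hierarchical clustering of $n$ hypotheses can be controlled at once, with factor $(1+\log n)/(2\varepsilon)$. The leading constant is optimal among wrappers (Proposition 1).

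3. **The price.** Suppose that a fraction $1-\varepsilon$ of the BH discoveries must be kept under $M$ groupings. Theorem 3.2 gives the following optimal factors, with lower bounds that apply to all procedures.

| | Prespecified layers | Post hoc layers |
|---|---|---|
| Positive dependence | $M/(2\varepsilon)$ | $M/(2\varepsilon)$ |
| Independence | $\Theta(\log(M+1)/\varepsilon)$ | $M/(2\varepsilon)$ |

4. **The need for randomization.** For a single partition, the p-filter and every deterministic wrapper can lose all discoveries unless the factor is of order $\log n$ (Proposition 2).

Many valid multilayer methods are known. They include the multilayer knockoff filter [14], e-filters [10, 26] and Focused BH [15]. The e-closure principle [25] also permits a post hoc choice of error metric. Katsevich and Sabatti [14] raise the question of the cost in power and examine it by simulation. To our knowledge, none of these works guarantees that a fixed fraction of discoveries survives, or proves a lower bound on the cost.

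## 3. Multilayer FDR control and its price

### 3.1. Layers and distributional assumptions

Let $\mathcal H_0\subseteq[n]$ be the set of true nulls. We set $0/0=0$ and write $\mathrm{FDR}(B)=\mathbb E[\,|B\cap\mathcal H_0|/|B|\,]$ for a random rejection set $B$.

A *grouping* is a finite family of sets $A_g\subseteq[n]$ with penalty weights $u_g>0$. As in [21], the groups may overlap and need not cover $[n]$. We reserve the word *partition* for disjoint groups that cover $[n]$ and have unit weights.

A set $R$ rejects exactly the groups that it meets, so elementary and group rejections agree by construction. If $F(R)$ is the total weight of these groups, the FDP of the grouping is

$$\frac1{F(R)}\sum_{g:\ A_g\cap R\ne\emptyset,\ A_g\subseteq\mathcal H_0}u_g. \tag{3.1}$$

A *reporting rule* assigns to each $R\subseteq[n]$ a vector of *shares* $c_i(R)\ge0$, vanishing outside $R$, with $\sum_i c_i(R)\le1$. Its FDP is $\sum_{i\in\mathcal H_0}c_i(R)$. A filter that reports only part of $R$, such as lead variants or outer nodes, gives equal shares to the reported hypotheses. No monotonicity is required.

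A grouping has the shares

$$c_i(R)=\frac1{F(R)}\sum_{g:\ i\in A_g}\frac{u_g}{|A_g\cap R|},\qquad i\in R. \tag{3.2}$$

The same formula defines a reporting rule when the groups are recomputed from $R$, for instance as its connected components.

A *layer* is a grouping or a reporting rule. The entire weight of a rejected null group is shared among nulls, so every layer $m$ satisfies

$$\mathrm{FDP}^{(m)}(R)\le\sum_{i\in\mathcal H_0}c_i^{(m)}(R). \tag{3.3}$$

We write $\mathrm{FDR}^{(m)}$ for the expectation of the left side. Layers are *prespecified* if they are nonrandom. They are *post hoc* if they may depend on the data in any way, but are fixed before the procedure draws its own random numbers.

Distributional assumptions enter only in Theorem 3.2, and they are those of [21]. Null $p$-values satisfy $\Pr(P_i\le t)\le t$. *Independence* means that each null $P_i$ is independent of the vector of all other $p$-values. *Positive dependence (PRDS)* means that $t\mapsto\Pr(P\in\mathcal D\mid P_i\le t)$ is nondecreasing, where defined, for every null $i$ and every nondecreasing set $\mathcal D$. Under either condition, the BH rejection set $B_{\alpha'}(P)$ at level $\alpha'$ has FDR at most $\alpha'$ [5, 6].

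### 3.2. Specifying the pruning algorithm

Given $M$ layers, define a charging rate and an effective number of layers by

$$\rho_i(R)=\max_m c_i^{(m)}(R),\qquad M_{\rm eff}=\max_{R\subseteq[n]}\sum_i\rho_i(R).$$

> **Algorithm 1.** *Input:* a rejection set $B$, the layers, and a constant $C>0$.
>
> 1. Set $R_0=B$, and give each $i\in B$ the budget $C/|B|$.
> 2. As time $t$ increases, charge each $i\in R_t$ at rate $\rho_i(R_t)$. Remove $i$ as soon as its budget is spent.
> 3. Draw $U\sim\mathrm{Unif}[0,1]$ independently, and return $R=R_U$.

The rates are constant between removals. The algorithm therefore evaluates each layer's shares at most $|B|$ times.

The budgets are, up to scaling, the compound e-values that any FDR procedure induces [13]. Randomization has been used to improve the e-BH procedure by Xu and Ramdas [24] and by Bai and Ramdas [1]. The latter impose per-hypothesis budgets on average over the randomization, as we do, and find an optimal rule for the ordinary FDR.

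### 3.3. Theoretical guarantees

**Theorem 3.1.** *For any random set $B$ and any post hoc layers, the output of Algorithm 1 has the following properties.*

*(a) $\mathbb E[\max_m\mathrm{FDP}^{(m)}(R)]\le C\cdot\mathrm{FDR}(B)$.*

*(b) $|B\setminus R|\le U M_{\rm eff}|B|/C$. Hence, given the data and the layers, the expected fraction of $B$ that is lost is at most $M_{\rm eff}/(2C)$.*

*(c) $M_{\rm eff}\le M$. If the layers are nested partitions, then also $M_{\rm eff}\le1+\log n$.*

Thus $C=M/(2\varepsilon)$ keeps a fraction $1-\varepsilon$ of $B$ on average. Since the maximum in (a) is inside the expectation, the layer to be reported may be chosen after seeing $R$.

For this $C$ and $\varepsilon\le0.3$, the elementary FDR need not be counted as a layer. Indeed, (b) gives $|R|\ge(1-2\varepsilon U)|B|$, so

$$\mathrm{FDR}(R)\le\frac{-\log(1-2\varepsilon)}{2\varepsilon}\,\mathrm{FDR}(B)\le C\cdot\mathrm{FDR}(B).$$

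We now compare with all competitors. A *procedure* is any randomized map from the $p$-values and the layers to a set $R\subseteq[n]$. It may reject hypotheses that BH does not.

**Definition 1.** A procedure is *$\varepsilon$-faithful at level $\alpha'$* if, for every input,

$$\mathbb E|B_{\alpha'}(p)\setminus R|\le\varepsilon|B_{\alpha'}(p)|.$$

Fix $\alpha$, $\varepsilon$, $M$, a dependence assumption and a class of layers. Call $\alpha'\in(0,1)$ *attainable* if, for every $n$, some procedure is $\varepsilon$-faithful at level $\alpha'$ and has $\max_m\mathrm{FDR}^{(m)}\le\alpha$ for all permitted distributions and all permitted choices of $M$ layers. The *price* is the infimum of $\alpha/\alpha'$ over attainable $\alpha'$.

**Theorem 3.2.** *Let $M\ge1$, $\alpha\in(0,1/2]$ and $\varepsilon\in(0,1/2)$.*

*(a) Under PRDS, the price is exactly $M/(2\varepsilon)$, for prespecified as well as post hoc layers.*

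*(b) Under independence with post hoc layers, the price is exactly $M/(2\varepsilon)$.*

*(c) Under independence with prespecified groupings, the price is at most $6\log(M+1)/\varepsilon$. If $\alpha\le1/8$ and $\varepsilon\le1/4$, it is at least $\log(M+1)/(170\,\varepsilon)$.*

*(d) Under independence with arbitrary prespecified layers, the price is at most $91\log(M+1)/\varepsilon^2$.*

*All the lower bounds hold when the layers are restricted to partitions.*

In (a) and (b), the optimum is attained by applying Algorithm 1 to the BH set. In the worst case, nothing is gained by looking at the $p$-values again. The partitions used for the lower bound in (a) are the coordinate partitions of a grid, such as rows and columns.

**Special cases.** A *$C$-wrapper* is a randomized map from $B$ and the layers to a subset $R\subseteq B$ such that $\mathrm{FDR}^{(m)}(R)\le C\cdot\mathrm{FDR}(B)$ for all $m$, all $\mathcal H_0$ and all distributions of $B$. Within this class, Algorithm 1 has two further optimality properties.

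**Proposition 1.**

*(a) For a single partition and $B\neq\emptyset$, put $r_g=|A_g\cap B|$. Algorithm 1 keeps all of $A_g\cap B$ if $\sum_h\min(r_g,r_h)>U|B|/C$, and none of it otherwise. For every $B$ and $g$, no $C$-wrapper rejects group $g$ with higher probability.*

*(b) Fix $\varepsilon\in(0,1/2)$. There are nested partitions of $[n]$ for which any $C$-wrapper that loses an expected fraction at most $\varepsilon$ of $B=[n]$ has $C\ge(1-o(1))\log n/(2\varepsilon)$.*

**Proposition 2.** *Let $n=G^2$ and $\alpha,\alpha'\in(0,1)$. There are a partition and a vector $p$, with $B=B_{\alpha'}(p)$ nonempty, such that the following hold.*

*(a) If $\alpha/\alpha'<\log G-1$, the p-filter at level $\alpha$ rejects nothing when run with Simes $p$-values, unit weights and no adaptivity.*

*(b) If $C<\log G-1$, every deterministic $C$-wrapper applied to $B$ rejects nothing.*

## 4. Three lemmas

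### 4.1. An accounting lemma

A discovery pays for its share of the report for as long as it remains in the report. The total rate of payment is bounded, so only a few discoveries can run out early.

**Lemma 1.** *For fixed $B\neq\emptyset$ and fixed layers, Algorithm 1 satisfies*

$$\int_0^1\rho_i(R_t)\,dt\le\frac C{|B|}\quad(i\in B),\qquad |B\setminus R_t|\le\frac{tM_{\rm eff}|B|}{C}\quad(t\geq0).$$

The process is in the spirit of cost-sharing mechanisms [18], and $M_{\rm eff}$ is a total sensitivity in the sense of [16].

### 4.2. A multiscale lemma for lower bounds

Fix integers $J,T\ge2$. The *template* is a set of $\tau=MJT^J$ elements. It has $M$ *parts*, and each part has $J$ *bands* of $T^J$ elements. In layer $m$, band $j$ of part $m$ is split into $T^j$ equal groups. All elements outside part $m$, if there are any, form one further group, called the hub.

When $T$ is large, the finest band that substantially survives has far more rejected groups than all coarser bands together. If any few bands could be null, the position of this band must be spread over many values. The finer bands are then lost.

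**Lemma 2.** *Take $k\ge1$ disjoint copies of the template and a set $R$ of their elements. In each layer, take a set of rejected groups that includes every group meeting $R$. Let $x_j^{(m)}$ count the rejected groups of layer $m$ in band $j$ of part $m$, over all copies. Let $0\le x_0^{(m)}\le2k$ and $z^{(m)}\ge0$ be arbitrary. All these objects may be random. Suppose that, for some integer $h\geq 1$,*

$$\mathbb E\left[\frac{z^{(m)}+\sum_{j\in Q}x_j^{(m)}}{z^{(m)}+\sum_{j=0}^Jx_j^{(m)}}\right]\le a
\quad\text{for all $m$ and all $Q\subseteq[J]$ with $|Q|=h$.} \tag{4.1}$$

*Then, for every integer $H$ with $2h\le H\le J$, the expected fraction of elements outside $R$ is at least*

$$\frac HJ-\frac{aH(H+1)}{2hJ}-\frac3{\sqrt T}. \tag{4.2}$$

### 4.3. An add-one lemma for independent $p$-values

Algorithm 1 bounds the expected share of every discovery. Under independence it suffices to bound the *average* share of a hypothesis added to a given set. This weaker requirement is exponentially cheaper in $M$.

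**Lemma 3.** *Fix $M$ layers, $s\in[n]$ and $\varepsilon\in(0,1/2)$. There is a randomized map $B\mapsto R(B)\subseteq B$ on sets of size $s$ such that*

$$\mathbb E|B\setminus R(B)|\le\varepsilon s,\qquad
\sum_{i\notin S}\mathbb E\,c_i^{(m)}\big(R(S\cup\{i\})\big)\le\frac{\Gamma n}s \tag{4.3}$$

*for all $m$, all $|B|=s$ and all $|S|=s-1$. One may take*

*(a) $\Gamma=2e\log(M+1)/\varepsilon$ for groupings;*

*(b) $\Gamma=90\log(M+1)/\varepsilon^2$ for arbitrary layers.*

## 5. Proofs of the theorems

### 5.1. Proof of Theorem 3.1

Condition on the data and the layers. By (3.3) and Lemma 1,

$$\int_0^1\max_m\mathrm{FDP}^{(m)}(R_t)\,dt\le\sum_{i\in B\cap\mathcal H_0}\int_0^1\rho_i(R_t)\,dt\le C\,\frac{|B\cap\mathcal H_0|}{|B|}.$$

Taking expectations proves (a). Statement (b) is the second bound of Lemma 1 at $t=U$. Bounding a maximum by a sum gives $M_{\rm eff}\le M$.

For nested partitions, fix $R$ and order it uniformly at random. Let $L_m$ contain the first member of $R$ in each group of layer $m$ that meets $R$. The size $|L_m|$ is not random, and

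$$c_i^{(m)}(R)=\mathbb E\big[\mathbf 1\{i\in L_m\}/|L_m|\big].$$

The sets $L_m$ increase as the partitions become finer. List their elements in order of entry. The $j$th element belongs only to sets of size at least $j$, so

$$\sum_i\rho_i(R)\le\mathbb E\sum_i\max_m\frac{\mathbf 1\{i\in L_m\}}{|L_m|}\le\sum_{j=1}^n\frac1j\le1+\log n.\qquad\square$$

### 5.2. Proof of Theorem 3.2

For the upper bounds in (a) and (b), run BH at level $\alpha'=2\varepsilon\alpha/M$ and apply Theorem 3.1 with $C=M/(2\varepsilon)$.

For the lower bounds, suppose that some $\alpha'>2\varepsilon\alpha/M$ is attainable. Choose a rational $w$ with

$$2\varepsilon\alpha<w<\min(M\alpha',\alpha).$$

Take $J$ such that $h=wJ$ is an integer. Put $H=\lfloor h/\alpha\rfloor$ and $a=\alpha/(1-3\delta)$. Since $w<\alpha\le1/2$, we have $2h\le H\le J$. As $J,T\to\infty$ and $\delta\to0$, expression (4.2) tends to $w/(2\alpha)>\varepsilon$. We may therefore fix $J$, $T$ and $\delta\in(0,1/3)$ such that

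$$\text{expression (4.2) exceeds }(1+2\delta)\varepsilon,\qquad w/M\le(1-\delta)^2\alpha'. \tag{5.1}$$

For a pair $(m,Q)$ with $|Q|=h$, call the bands $j\in Q$ of part $m$ *marked*, together with their elements and their groups in layer $m$. Each copy of the template has $w\tau/M$ marked elements. For every pair we construct a model in which the marked groups are null, in such a way that the procedure cannot tell the pairs apart.

**Theorem statement (a).** Let the hypotheses be the points of $[L]^{M+1}$, with coordinates numbered $0,\dots,M$. Layer $m$ partitions the points by coordinate $m$.

A *placement* gives a label in $[L]$ to each element of the template and to each of its groups in each layer. It sends an element to the point whose coordinate $0$ is the element's own label, and whose coordinate $m$ is the label of its group in layer $m$.

Choose $\Lambda$ so that a $\mathrm{Poisson}(\Lambda)$ variable lies in $\mathcal I=[(1-\delta)\Lambda,2\Lambda]$ with probability above $1-\delta/2$. Put $q=(1-\delta)\alpha'\Lambda\tau/n$. We take $L$ large, so in particular $q<1$.

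*The models.* Fix $(m,Q)$ and a set $\Sigma\subseteq[L]$ of size $\lfloor\delta L\rfloor$. A point is null exactly when its coordinate $m$ lies outside $\Sigma$. Draw a $\mathrm{Poisson}(\Lambda)$ number $k$ of independent placements, each with independent labels:

- marked groups receive uniform labels in $[L]\setminus\Sigma$;
- the other groups of layer $m$ receive uniform labels in $\Sigma$;
- all remaining labels are uniform in $[L]$.

Let $B$ be the union of their images. Set $P_i=q$ on $B$ and $P_i=1$ elsewhere.

Only marked elements can land on a null point $i$. By (5.1),

$$\Pr(P_i=q)\le\frac{\Lambda w\tau/M}{(1-\delta)n}\le q,$$

so the null $p$-values are valid.

By Poisson thinning, the finitely many possible placements occur independently of one another. The event $\{P_i=q\}$ is increasing in their occurrence indicators. For a nondecreasing set $\mathcal D$, the event $\{P\in\mathcal D\}$ is decreasing in them. Harris's inequality [12] states that an increasing and a decreasing event are nonpositively correlated under a product measure. Hence $\Pr(P\in\mathcal D\mid P_i=q)\le\Pr(P\in\mathcal D)$. As $P_i$ takes only the values $q$ and $1$, this is PRDS.

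*Hiding the pair.* Let $\mathbb P_0$ be the following law of placements. The number $k$ is $\mathrm{Poisson}(\Lambda)$ conditioned to lie in $\mathcal I$, and in each coordinate the labels are drawn uniformly without replacement.

Now make $\Sigma$ uniformly random in the model for $(m,Q)$. The law of the placements becomes invariant under permutations of $[L]$ in each coordinate. Given $k$, and given that the labels within each coordinate are distinct, it therefore agrees with $\mathbb P_0$. The probability of distinct labels tends to one as $L\to\infty$, uniformly over $k\le2\Lambda$. So for large $L$, the law of the placements is at least $(1-\delta)\mathbb P_0$ as a measure, for every $(m,Q)$.

*The contradiction.* Consider placements in the support of $\mathbb P_0$. Among the groups of layer $m$ that the procedure rejects, let $x_j^{(m)}$ count those carrying a label of band $j$, let $x_0^{(m)}$ count those carrying a hub label, and let $z^{(m)}$ count those with an unused label.

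Given the placements, symmetry shows that an unused label lies in $\Sigma$ with probability at most $\delta L/(L-2\Lambda\tau)\le2\delta$. The procedure's output is conditionally independent of $\Sigma$. Its conditional expected FDP in layer $m$ is thus at least $1-2\delta$ times the ratio in (4.1).

The FDR is at most $\alpha$ for every $\Sigma$, and $(1-\delta)(1-2\delta)\ge1-3\delta$. Hence (4.1) holds under $\mathbb P_0$. Under $\mathbb P_0$ we also have $|B|=k\tau\ge qn/\alpha'$, so BH rejects exactly $B$. By Lemma 2 and (5.1), the procedure loses an expected fraction of $B$ greater than $\varepsilon$. This contradicts faithfulness. Post hoc layers include prespecified ones, so (a) follows.

**Theorem statement (b).** Fix a large integer $k$. Put $s=k\tau$ and $\nu=ws/M$, take $n\ge s/\delta$, and let $q=\alpha's/n$.

Choose a uniformly random non-null set $S$ of size $s-\nu$, and give its members the $p$-value $q$. Let the null $p$-values be independent, equal to $q$ with probability $(1+\delta)\nu/(n-|S|)$ and to $1$ otherwise. By (5.1), this probability is at most $q$.

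Let $N$ be the set of nulls with $p$-value $q$, and let $B=S\cup N$. For large $k$, Chebyshev's inequality shows that the event

$$\mathcal E=\{\nu\le|N|\le(1+2\delta)\nu\}$$

has probability at least $1-\delta$. On $\mathcal E$ we have $s\le|B|\le(1+2\delta)s$, and BH rejects exactly $B$.

Given $(m,Q)$, form the layers on $\mathcal E$ as follows. Among the injections of $k$ template copies into $B$ that send all marked elements into $N$, pick one uniformly. Each partition consists of the images of the template groups, plus one group holding all other hypotheses. Off $\mathcal E$, use any fixed partitions. For each fixed $S$, this is a model with independent $p$-values and post hoc layers, and the marked groups are null.

After averaging over $S$, the law of $B$ and the injection given $\mathcal E$ is invariant under permutations of $[n]$. It is therefore determined by the law of $|B|$, which does not depend on $(m,Q)$. Under this common law, (4.1) holds with $z^{(m)}=0$, where $x_0^{(m)}\le k+1$ counts the rejected groups among the hubs and the extra group. By Lemma 2 and (5.1), the expected loss exceeds $(1+2\delta)\varepsilon s$. Since $|B|\le(1+2\delta)s$, this contradicts faithfulness.

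**Theorem statements (c) and (d), upper bounds.** Compute $B=B_{\alpha'}(P)$. If it is nonempty, apply the map of Lemma 3 with $s=|B|$. Fix $m$, and write $\phi_i(A)=\mathbb E\,c_i^{(m)}(R(A))$ for a fixed set $A$.

Let $B_i$ be the BH set after $P_i$ is replaced by zero. If $i\in B$, then $B=B_i$ and $P_i\le\alpha'|B_i|/n$. For null $i$, the set $B_i$ is independent of $P_i$, and $\Pr(P_i>\alpha')\ge1-\alpha'$. Counting large $p$-values as in [23], we obtain

$$\mathrm{FDR}^{(m)}\le\frac{\alpha'}n\sum_{i\in\mathcal H_0}\mathbb E\big[|B_i|\phi_i(B_i)\big]
\le\frac{\alpha'}{(1-\alpha')n}\,\mathbb E\sum_{i:\,P_i>\alpha'}|B_i|\phi_i(B_i).$$

Define

$$s^+=\max\big\{k\in[n]:1+\#\{j:P_j\le\alpha'k/n\}\ge k\big\},\qquad S=\{j:P_j\le\alpha's^+/n\}.$$

Every $i$ with $P_i>\alpha'$ satisfies $i\notin S$, $B_i=S\cup\{i\}$ and $|B_i|=s^+$. By (4.3), the last sum is at most $\Gamma n$.

Thus $\mathrm{FDR}^{(m)}\le\Gamma\alpha'/(1-\alpha')$, and $\alpha'=\alpha/(\alpha+\Gamma)$ is attainable. The price is at most $\Gamma+1/2$, which implies both stated bounds.

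**Theorem statement (c), lower bound.** Let $\alpha'$ be attainable. Put $d=\lfloor\log_4M\rfloor+1$ and $s=\lfloor d/(4\varepsilon)\rfloor\ge d$. Take $2d$ cells of $s$ hypotheses each, plus $s-d$ extra hypotheses.

For each set $I$ of $d-1$ cells, let $A_I$ be the union of the other $d+1$ cells, so that $|A_I|\ge n/2$. Use the partition into $A_I$ and its complement as a layer. There are $\binom{2d}{d-1}\le4^{d-1}\le M$ such layers, and we repeat some if necessary.

Let $B$ consist of the extra hypotheses and one uniform member from each of $d$ uniformly chosen distinct cells. Give $B$ the $p$-value $q=\alpha's/n$ and all other hypotheses the $p$-value $1$. BH rejects $B$, and faithfulness allows an expected loss of at most $d/4$. A uniformly chosen one of the $d$ cell members, say $i$, is therefore rejected with probability at least $3/4$.

Fix a value of $S=B\setminus\{i\}$ for which the conditional probability is at least $3/4$. Given $S$, the index $i$ is uniform on $A_I$, where $I$ is the set of cells meeting $S$.

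Now let $\mathcal H_0=A_I$. Fix the non-null $p$-values at $q$ on $S$ and at $1$ elsewhere. Let the null $p$-values be independent, equal to $q$ with probability $\lambda/|A_I|\le q$ and to $1$ otherwise, where $\lambda=\min(1,\alpha's/2)$.

Exactly one null equals $q$ with probability at least $\lambda/e$. If it is rejected, the FDP of layer $I$ is at least $1/2$. Hence $\alpha\ge3\lambda/(8e)$. Since $\alpha\le1/8$, this forces $\lambda<1$, and so

$$\frac\alpha{\alpha'}\ge\frac{3s}{16e}\ge\frac{3d}{128e\,\varepsilon}\ge\frac{\log(M+1)}{170\,\varepsilon}.\qquad\square$$

## 6. Proofs of supporting lemmas

### 6.1. Proof of accounting Lemma 1

The first bound holds because a discovery is not charged after its budget is spent. Every discovery removed by time $t$ has paid $C/|B|$, and the total paid by then is at most $tM_{\rm eff}$. This gives the second bound. $\square$

### 6.2. Proof of multiscale Lemma 2

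Fix $m$ and drop the superscript. Put $D=z+\sum_{j=0}^Jx_j$. Define $y_j=x_j/D$ for $1\le j<J$, and $y_J=(x_J+z)/D$. Then $\sum_j y_j\le1$, and (4.1) gives $\sum_{j\in Q}\mathbb Ey_j\le a$ whenever $|Q|=h$.

Let $j^*$ be the largest $j\in[J]$ with $x_j\ge kT^{j-1/2}$, or $0$ if there is none. The retained fraction of band $j$ is at most $x_j/(kT^j)$. The retained fraction $f$ of part $m$ is therefore at most $j^*/J+T^{-1/2}$. If $j^*\ge1$, then

$$\sum_{j=0}^{j^*-1}x_j\le2k+k\sum_{j=1}^{j^*-1}T^j\le2kT^{j^*-1}\le2T^{-1/2}D,$$

so $\sum_{j\ge j^*}y_j\ge1-2T^{-1/2}$. In either case,

$$f\le\frac1J\sum_{j=1}^Jjy_j+\frac3{\sqrt T}\le\frac{J-H}J+\frac1J\sum_{i=1}^Hi\,y_{J-H+i}+\frac3{\sqrt T}.$$

The numbers $2hi/(H(H+1))$, for $i\in[H]$, lie in $[0,1]$ and sum to $h$. They therefore form a convex combination of indicator vectors of $h$-element sets. It follows that

$$\sum_{i=1}^Hi\,\mathbb Ey_{J-H+i}\le \frac{aH(H+1)}{2h}.$$

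Taking expectations in the bound on $f$ and averaging over the $M$ parts proves the lemma. $\square$

### 6.3. Proof of add-one Lemma 3

**Statement (a).** We represent shares by random orderings, as in min-wise hashing [7], and then sample with exponential weights, as in [17].

For layer $m$, order the groups by independent exponential clocks with rates $u_g$. Go through the groups in that order, listing the not yet listed members of each in uniformly random order. Let $\pi_m$ be the law of the resulting list $\sigma$. The first group meeting $R$ is $g$ with probability $u_g/F(R)$, and the first listed member of $R$ is then uniform on $A_g\cap R$. By (3.2),

$$c_i^{(m)}(R)=\Pr_{\sigma\sim\pi_m}(i\text{ is the first listed member of }R). \tag{6.1}$$

A *history* $\omega$ is a finite sequence of steps $(m_j,\sigma_j,\ell_j)$ with $\ell_j\ge1$. Starting from $[n]$, step $j$ deletes the first $\ell_j$ remaining hypotheses in the list $\sigma_j$. We require that this many remain in the list. Let $K(\omega)$ be the set left at the end.

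Put $\kappa=\varepsilon s/(2n)$. For any $B\subseteq[n]$, define

$$W_B(\omega)=e^{-|B\setminus K(\omega)|}\prod_j\Big(\frac\kappa M\,\pi_{m_j}(\sigma_j)\,e^{\kappa\ell_j}\Big),\qquad Z_B=\sum_\omega W_B(\omega).$$

Draw $\omega$ with probability $W_B(\omega)/Z_B$, and return $R(B)=B\cap K(\omega)$.

*Loss.* The empty history gives $Z_B\ge1$. There are $\binom nr$ sequences of $r$ positive integers with sum at most $n$. Consequently,

$$\mathbb E\,e^{|B\setminus R(B)|}=\frac{Z_\emptyset}{Z_B}\le e^{\kappa n}\sum_{r=0}^n\binom nr\kappa^r\le e^{2\kappa n}.$$

Jensen's inequality bounds the expected loss by $2\kappa n=\varepsilon s$.

*Shares.* Fix $S$ and $m$. Let $X(\omega,\sigma)$ count the listed members of $K(\omega)$ that come before every listed member of $S\cap K(\omega)$.

Appending a step $(m,\sigma,\ell)$ with $\ell\le X(\omega,\sigma)$ deletes no member of $S$. It therefore multiplies $W_S$ by $\kappa\pi_m(\sigma)e^{\kappa\ell}/M$. Distinct triples $(\omega,\sigma,\ell)$ give distinct histories, whose total weight is at most $Z_S$.

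Since $\sum_{\ell=1}^X\kappa e^{\kappa\ell}\ge e^{\kappa X}-1$, we conclude that $\mathbb E[e^{\kappa X}-1]\le M$ when $\omega\sim W_S/Z_S$ and $\sigma\sim\pi_m$ are independent. Hence $\mathbb EX\le\log(M+1)/\kappa$.

For $i\notin S$ we have $Z_{S\cup\{i\}}\ge Z_S/e$. We also have $W_{S\cup\{i\}}(\omega)=W_S(\omega)$ whenever $i\in K(\omega)$. Finally, $i$ is the first listed member of $(S\cup\{i\})\cap K(\omega)$ exactly when it is counted by $X$. By (6.1),

$$\sum_{i\notin S}\mathbb E\,c_i^{(m)}\big(R(S\cup\{i\})\big)\le e\,\mathbb EX\le\frac{2e\log(M+1)}\varepsilon\cdot\frac ns.$$

**Statement (b).** Put $\eta=\varepsilon/3$. If $\eta s<1$, take $R(B)=B$. The sum in (4.3) is then at most $n\le\Gamma n/s$. So assume that $\eta s\ge1$.

The constraints (4.3) are finitely many linear inequalities in the transition probabilities of the map. By the minimax theorem, it suffices to meet the first on average over an arbitrary law of $B$, and the second on average over an arbitrary law of $(S,m)$. The map may depend on these two laws.

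Define a label $V$ and a sequence $X_1,\dots,X_{s-1}$ as follows.

- With probability $1/2$, draw $(S,m)$, set $V=m$, and list $S$ in random order.
- Otherwise, draw $B$, set $V=0$, and list $s-1$ of its elements, sampled without replacement.

Given $V$, the sequence is exchangeable. We use the chain rule for mutual information, a device familiar from correlation rounding [20]:

$$\sum_t I(V;X_t\mid X_{<t})\le\log(M+1).$$

The interval $[(1-\eta)s,s-1]$ contains $\lfloor\eta s\rfloor\ge\eta s/2$ integers. For one of them, which we call $t$,

$$I(V;X_t\mid X_{<t})\le\frac{2\log(M+1)}{\eta s}. \tag{6.2}$$

By exchangeability, the law of $X_t$ given $X_{<t}$ depends only on the set of previous values. Denote it by $p(\cdot\mid X_{<t})$, and set it to zero for conditioning sets of probability zero. For a set $Y$ of size $t$, let

$$\Phi(Y)=\{i\in Y:\ p(i\mid Y\setminus\{i\})\ge\eta/n\}.$$

The map draws a uniform $t$-element subset $Y$ of $B$ and returns $\Phi(Y)$.

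*Loss.* We have $\Pr\big(p(X_t\mid X_{<t})<\eta/n\big)\le\eta$. Given $V=0$, this probability is at most $2\eta$. By exchangeability, the average loss is at most $s-t+2\eta t\le\varepsilon s$.

*Shares.* Put $f(V,X_{<t},i)=c_i^{(V)}(\Phi(X_{<t}\cup\{i\}))$, with $f=0$ if $V=0$ or $i\in X_{<t}$. Let $\mathsf P$ be the law of $(V,X_{<t},X_t)$. Let $\mathsf Q$ be the law obtained by redrawing $X_t$ from $p(\cdot\mid X_{<t})$, without reference to $V$.

On input $S\cup\{i\}$, the share of $i$ vanishes unless $i\in Y$. In that case, $Y\setminus\{i\}$ is a uniform subset of $S$ of size $t-1$. Moreover, $f>0$ implies $p(i\mid X_{<t})\ge\eta/n$. The average of the sum in (4.3) is therefore at most

$$2\,\mathbb E\sum_if(V,X_{<t},i)\le\frac{2n}\eta\,\mathbb E_{\mathsf Q}f.$$

Shares sum to at most one, so exchangeability gives $\mathbb E_{\mathsf P}f\le1/t$. Pointwise, $\mathsf Q\le2\mathsf P+2(\sqrt{\mathsf P}-\sqrt{\mathsf Q})^2$. Also $\sum(\sqrt{\mathsf P}-\sqrt{\mathsf Q})^2\le\mathrm{KL}(\mathsf P\|\mathsf Q)$, and this divergence is the left side of (6.2). As $0\le f\le1$ and $\eta<1/6$,

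$$\mathbb E_{\mathsf Q}f\le\frac2t+\frac{4\log(M+1)}{\eta s}\le\frac{5\log(M+1)}{\eta s}.$$

This proves (4.3) with $\Gamma=10\log(M+1)/\eta^2$. $\square$

## 7. Proofs of the propositions

Write $s=|B|$. Taking $B$ to be nonrandom shows that every $C$-wrapper satisfies

$$\mathbb E\,\mathrm{FDP}^{(m)}(R)\le C|B\cap\mathcal H_0|/s\quad\text{for all }\mathcal H_0. \tag{7.1}$$

### 7.1. Proof of Proposition 1

**Statement (a).** Let $k_t$ be the number of groups meeting $R_t$, and put $\lambda(t)=\int_0^tdv/k_v$. While group $g$ survives, each of its members has paid $\lambda(t)/r_g$. They are removed together when $\lambda(t)=Cr_g/s$. This happens at time

$$\int_0^{Cr_g/s}\#\{h:Cr_h/s>x\}\,dx=\frac Cs\sum_h\min(r_g,r_h),$$

which gives the stated rule.

For any $C$-wrapper, let $I_g$ indicate that group $g$ is rejected, and put $k=\sum_hI_h$. Applying (7.1) with $\mathcal H_0=A_g$ gives $\mathbb E[I_g/k]\le Cr_g/s$. Hence

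$$\mathbb EI_g=\sum_h\mathbb E[I_gI_h/k]\le\frac Cs\sum_h\min(r_g,r_h).$$

Algorithm 1 attains the smaller of this bound and one.

**Statement (b).** Let layer $j$ consist of $\{1\},\dots,\{j\}$ and one group holding the rest. Let $Y_\ell$ be the $\ell$th smallest element of $R$, or $n+1$ if there is none. Define a measure on $[n+1]$ by

$$\mu(j)=\sum_{\ell=1}^n\frac{\Pr(Y_\ell=j)}{\ell+1}.$$

Its total mass is $\theta=\sum_{\ell=1}^n1/(\ell+1)\sim\log n$.

Applying (7.1) in layer $j$ with $\mathcal H_0=\{j\}$ gives $\mu(j)\le C/n$ for $j\le n$. On the other hand, $Y_\ell\le|B\setminus R|+\ell$. Therefore

$$\frac{\theta n}2\min\Big(1,\frac\theta C\Big)\le\int_0^n\Big(\theta-\frac{Cx}n\Big)_+dx\le\sum_jj\,\mu(j)\le\theta\varepsilon n+n.$$

For large $n$ we have $2\varepsilon+2/\theta<1$, and so $C\ge\theta/(2\varepsilon+2/\theta)$. $\square$

### 7.2. Proof of Proposition 2

Take $G$ groups of size $G$. Let $B$ contain $r_g=\lfloor G/g\rfloor$ members of group $g$, so that $s/G\ge\log G-1$. Set $p_i=q=\alpha's/n$ on $B$ and $p_i=1$ elsewhere. Then $B_{\alpha'}(p)=B$. Any collection of $k\ge1$ groups contains one with $r_g\le G/k$.

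If the p-filter rejects $k\ge1$ groups, each has Simes $p$-value at most $\alpha k/G<1$ [21]. The Simes $p$-value of group $g$ is $\min(1,qG/r_g)$. Thus $qk\le\alpha k/G$, which means $\alpha/\alpha'\ge s/G$.

If a deterministic wrapper rejects $k\ge1$ groups, then (7.1) gives $1/k\le Cr_g/s$ for each of them. Thus $C\ge s/G$. $\square$

## 8. Discussion and extensions

Equal budgets treat all discoveries alike, but the proof of Theorem 3.1(a) needs only budgets $b_i\geq0$ with $\mathbb E\sum_{i\in\mathcal H_0}b_i\le\alpha$. Prior weights and strength of evidence can therefore be built in. For example, adding one to the budget of every Bonferroni discovery at level $\alpha''$ protects it from removal and adds at most $\alpha''$ to the error bound. For a grouping, the FDP of a union of two rejection sets is at most the sum of their FDPs. One may thus split $\alpha$ between Algorithm 1 and the p-filter on partitions, and report the discoveries of both.

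Other approaches to post hoc reporting have different aims. Closed testing [11] gives simultaneous confidence bounds on the FDP of all subsets. Focused BH [15] and the locus-level method of [8] lower a $p$-value threshold to account for a given filter or selection rule. These methods may perform well on particular problems, and our lower bounds concern the worst case over layers. Those bounds use two-valued $p$-values, which the usual super-uniformity assumption permits. We also measure retention in elementary discoveries, so Algorithm 1 may drop many small groups.

Three questions remain for independent $p$-values and prespecified layers. We have not found the leading constant in Theorem 3.2(c). We do not know whether the factor $\varepsilon^{-2}$ in part (d) can be reduced to $\varepsilon^{-1}$. Finally, the maps of Lemma 3 are finite constructions, but unlike Algorithm 1 they are not known to be computable in polynomial time.

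## References

[1] T. Bai and A. Ramdas. A uniform improvement to conformal risk control via a generalization of e-closure. arXiv:2610.35821, 2026.

[2] R. F. Barber and A. Ramdas. The p-filter: multilayer false discovery rate control for grouped hypotheses. *J. R. Stat. Soc. B* 79, 2017.

[3] Y. Benjamini and R. Heller. False discovery rates for spatial signals. *J. Amer. Statist. Assoc.* 102, 2007.

[4] Y. Benjamini and Y. Hochberg. Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. R. Stat. Soc. B* 57, 1995.

[5] Y. Benjamini and D. Yekutieli. The control of the false discovery rate in multiple testing under dependency. *Ann. Statist.* 29, 2001.

[6] G. Blanchard and E. Roquain. Two simple sufficient conditions for FDR control. *Electron. J. Stat.* 2, 2008.

[7] A. Broder. On the resemblance and containment of documents. *Compression and Complexity of Sequences*, 1997.

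[8] D. Brzyski, C. Peterson, P. Sobczyk, E. Candès, M. Bogdan and C. Sabatti. Controlling the rate of GWAS false discoveries. *Genetics* 205, 2017.

[9] J. Chumbley and K. Friston. False discovery rate revisited: FDR and topological inference using Gaussian random fields. *NeuroImage* 44, 2009.

[10] P. Gablenz and C. Sabatti. Catch me if you can: signal localization with knockoff e-values. *J. R. Stat. Soc. B* 87, 2025.

[11] J. Goeman and A. Solari. Multiple testing for exploratory research. *Statist. Sci.* 26, 2011.

[12] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56, 1960.

[13] N. Ignatiadis, R. Wang and A. Ramdas. Asymptotic and compound e-values: multiple testing and empirical Bayes. arXiv:2409.19812, 2024.

[14] E. Katsevich and C. Sabatti. Multilayer knockoff filter: controlled variable selection at multiple resolutions. *Ann. Appl. Stat.* 13, 2019.

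[15] E. Katsevich, C. Sabatti and M. Bogomolov. Filtering the rejection set while preserving false discovery rate control. *J. Amer. Statist. Assoc.* 118, 2023.

[16] M. Langberg and L. Schulman. Universal ε-approximators for integrals. *SODA*, 2010.

[17] F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

[18] H. Moulin and S. Shenker. Strategyproof sharing of submodular costs: budget balance versus efficiency. *Econom. Theory* 18, 2001.

[19] M. Perone Pacifico, C. Genovese, I. Verdinelli and L. Wasserman. False discovery control for random fields. *J. Amer. Statist. Assoc.* 99, 2004.

[20] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

[21] A. Ramdas, R. F. Barber, M. J. Wainwright and M. I. Jordan. A unified treatment of multiple testing with prior knowledge using the p-filter. *Ann. Statist.* 47, 2019. arXiv:1703.06222.

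[22] D. Siegmund, N. Zhang and B. Yakir. False discovery rate for scanning statistics. *Biometrika* 98, 2011.

[23] J. Storey, J. Taylor and D. Siegmund. Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach. *J. R. Stat. Soc. B* 66, 2004.

[24] Z. Xu and A. Ramdas. More powerful multiple testing under dependence via randomization. arXiv:2305.11126, 2023.

[25] Z. Xu, A. Solari, L. Fischer, R. de Heide, A. Ramdas and J. Goeman. Bringing closure to false discovery rate control: a general principle for multiple testing. arXiv:2509.02517, 2025.

[26] C. Yu, R. Ming, M. Xiao, Z. Wang and B. Jing. A generalized e-value feature detection method with FDR control at multiple resolutions. arXiv:2409.17039, 2024.
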